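\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\setlist[enumerate]{label=(\roman*)}

\begin{document}
\title{Counting resolvents in separating halfspace methods\\ for systems of monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection methods for a solvable system of inclusions $0\in A_i(x)+B_i(x)$ advance by finding a halfspace that contains the solutions and excludes the current point. We determine how many resolvents a deterministic procedure needs for this task in the worst case. Each $A_i$ is continuous and monotone and may be evaluated any finite number of times, while each $B_i$ is maximal monotone and is accessible only through its resolvents. For one inclusion the number is one on the line and two in $\RR^n$ for $n\ge2$, and no fixed number is enough in an infinite-dimensional Hilbert space. These lower bounds already hold for gradients of smooth strongly convex functions with unknown constants. For $m$ inclusions in $\RR^n$, $n\ge2$, the number is $m+1$. The upper bound gives a convergent cyclic algorithm in $\RR^n$ with at most two resolvents per inclusion in each cycle. Unlike the hybrid method of D\'iaz Mill\'an, it neither evaluates $B_i$ nor assumes bounded selections. We also show that its two unusual features cannot be avoided. For $n\ge 2$, no fixed number of resolvents is enough if the step sizes are bounded away from zero. A procedure with at most $q<n$ resolvents must, on some instance, evaluate the forward operator in $n-q$ independent directions.

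\bigskip
\noindent{\bf Keywords:} Armijo-type search, Forward-backward splitting, Lower bounds, Maximal monotone operators, Separating halfspaces, Systems of inclusion problems

\noindent{\bf Mathematics Subject Classification (2020):} 47H05, 65K15, 90C60.
\end{abstract}

\section{Introduction}
This paper determines how many resolvents must be computed to obtain one separating halfspace for a system of inclusion problems. Let $\HH\neq\{0\}$ be a real Hilbert space and $\mathbb{I}:=\{1,\dots,m\}$. We consider the problem
\begin{equation}\label{problem}
\text{find } x^*\in\HH \text{ such that } 0\in A_i(x^*)+B_i(x^*)\text{ for all } i\in\mathbb{I}.
\end{equation}
We write $S_*^i$ for the solution set of the $i$-th inclusion and $S_*:=\bigcap_i S_*^i$. Our standing assumptions are:
\begin{enumerate}[leftmargin=0.6in,label=({\bf A\arabic*})]
\item\label{a1} $A_i:U_i\to\HH$ is continuous and monotone on an open convex set $U_i$, and $B_i$ is maximal monotone with $\dom(B_i)\subseteq U_i$.
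\item\label{a2} $S_*\ne\emptyset$.
\end{enumerate}
In $\RR^n$, every point-to-point maximal monotone operator is continuous and has an open convex domain; see \cite[Chapter 12]{RW}.

When a Lipschitz constant of $A_i$ is known, one forward-backward step with a short step size separates a point outside $S_*^i$ from $S_*^i$. Without such a constant, Tseng \cite{Tseng} backtracks on the step size and pays one resolvent for each trial. So do the linesearches of \cite{BD,MT}; see also \cite{MR}, which extends the method of \cite{MT} to merely continuous operators. For variational inequalities, Iusem and Svaiter \cite{IS} and Solodov and Svaiter \cite{SS} avoid this expense by searching along a segment. Bello Cruz and D\'iaz Mill\'an \cite{BCDM} carried that idea over to inclusions, and D\'iaz Mill\'an \cite{DM} used it in a cyclic method for \eqref{problem} in $\RR^n$.

The methods of \cite{BCDM,DM} are the closest to this work. They compute one resolvent per inclusion, but they need a second kind of access to $B_i$. At every trial point $x$ they pick an element of $B_i(x)$ in a prescribed ball, and the existence of such elements is an additional hypothesis, (A3) in \cite{DM}. We ask how much of the saving survives when $B_i$ is available only through its resolvents, as in Tseng's method. For deterministic procedures, with no limit on the finite number of evaluations of the $A_i$, we prove the following.
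\begin{enumerate}
\item In $\RR^n$, two resolvents always suffice for one inclusion. This gives a cyclic algorithm that converges under the hypotheses of \cite{DM} with (A3) removed, and that never evaluates $B_i$ (Theorem \ref{convergence}).
\item In dimension at least two, one resolvent does not suffice. In $\RR^n$, $n\ge2$, the exact number for $m$ inclusions is $m+1$ (Corollary \ref{upper} and Theorem \ref{mcalls}).
\item If the step sizes are at least $\check\beta>0$, as in \cite{DM}, then already in the plane at least $\log_{25}(\check\beta L/32)$ resolvents are needed for an explicit $(1+2L)$-Lipschitz forward operator, for every $L\ge1$ (Theorem \ref{steps}).
\item A procedure in $\RR^n$ that is limited to $q<n$ resolvents must sometimes explore the forward operator in $n-q$ independent directions. In infinite dimension no fixed number of resolvents suffices, even for smooth strongly convex minimization with unknown constants (Theorem \ref{dimension}).
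\end{enumerate}

The lower bounds concern a single separation in the space $\HH$ itself or, equivalently, a single nontrivial Fej\'er step towards $S_*$. They do not bound the average cost of an iteration over a long run, and they do not apply to separation in a larger space. Indeed, for continuous forward operators defined on all of $\RR^n$, Johnstone and Eckstein \cite{JE} separate a primal-dual point from the Kuhn--Tucker set with one resolvent of each set-valued operator. Our results show that this cannot be done in the primal variable alone. Ryu \cite{Ryu} proved that an enlarged space is needed for splitting three operators, within the class of schemes built from resolvents and linear operations. We place no restriction on how the queries and the output depend on earlier answers.

\section{Preliminaries}
We denote by $\mathbb{B}[x,r]$ the closed ball with center $x$ and radius $r$, by $[x,y]$ a segment, and by $P_C$ the projection onto a nonempty closed convex set $C$. The resolvent of a maximal monotone operator $B$ with step size $\beta>0$ is $J_{\beta B}:=(I+\beta B)^{-1}$.

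\begin{proposition}\label{basic}
Let $C$ be nonempty, closed and convex, and let $B$ be maximal monotone.
\begin{enumerate}
\item $P_C$ is nonexpansive, and $\|P_C(z)-x\|^2\le\|z-x\|^2-\dist(z,C)^2$ for all $z\in\HH$ and $x\in C$.
\item $J_{\beta B}(w)$ is a single point of $\dom(B)$, and it is jointly continuous in $(\beta,w)\in(0,\infty)\times\HH$.
\end{enumerate}
\end{proposition}
\begin{proof}
See \cite[Chapters 4 and 23]{BC}. Joint continuity follows from nonexpansiveness and the resolvent identity, which give $\|J_{\beta B}(w)-J_{\beta' B}(w)\|\le|1-\beta/\beta'|\,\|w-J_{\beta'B}(w)\|$.
\end{proof}

Next we fix the model of computation.

\begin{definition}\label{model}
A \emph{procedure} receives a point $z\in\bigcap_iU_i$ and makes queries of two kinds. A \emph{forward evaluation} $(i,x)$ returns $A_i(x)$, or reports that $x\notin U_i$. A \emph{call} $(i,\beta,w)$ returns $J_{\beta B_i}(w)$. Each query, the decision to stop and the output are arbitrary functions of $z$ and of the earlier answers.

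The procedure is \emph{correct} on a class of instances of \eqref{problem} if, for each of them and each $z$, it stops after finitely many queries and either states truthfully that $z\in S_*$ or returns a closed halfspace $H$ with $S_*\subseteq H$ and $z\notin H$.
\end{definition}

Finding such a halfspace is equivalent to finding a point $z^+\ne z$ with $\|z^+-x\|\le\|z-x\|$ for all $x\in S_*$. Given $H$, take $z^+=P_H(z)$. Given $z^+$, take $H=\{x:\|z^+-x\|\le\|z-x\|\}$. All our lower bounds rest on the next observation.

\begin{lemma}\label{twins}
Let a procedure be correct on two instances with solution sets $\{x\}$ and $\{-x\}$, where $x\neq0$, and run it at $z=0$. It cannot stop while both instances have given the same answers.
\end{lemma}
\begin{proof}
The output would be the same for both. But $0$ solves neither instance, and a halfspace containing $x$ and $-x$ contains $0$.
\end{proof}

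Let $\FF$ be the set of strongly convex functions on $\HH$ with Lipschitz continuous gradient; the constants are not prescribed. The \emph{triple} of a differentiable function $f$ at $x$ is $(x,\nabla f(x),f(x))$. We call a finite set $\{(x_j,b_j,\varphi_j)\}\subset\HH\times\HH\times\RR$ \emph{strict} if
\[
\varphi_i>\varphi_j+\la b_j,x_i-x_j\ra\qquad\text{for all } i\ne j.
\]
Any finite set of triples of a strictly convex function is strict. We need a converse.

\begin{lemma}\label{interp}
Every strict set consists of triples of some $f\in\FF$.
\end{lemma}
\begin{proof}
Let $E$ be the span of the $x_j$ and $b_j$, and let $0<\mu<L$. By \cite[Theorem 4]{THG}, the set consists of triples of a $\mu$-strongly convex function $f_E:E\to\RR$ with $L$-Lipschitz gradient if and only if, for all $i,j$,
\[
\varphi_i-\varphi_j-\la b_j,x_i-x_j\ra\ge
\frac{\frac1L\|b_i-b_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}{L}\la b_i-b_j,x_i-x_j\ra}{2(1-\mu/L)}.
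\]
This holds for $\mu=1/L$ and $L$ large. Take $f(x):=f_E(P_Ex)+\frac12\|x-P_Ex\|^2$.
\end{proof}

\section{The Algorithm}\label{sec:alg}
Fix $\theta,\delta\in(0,1)$. We first treat one inclusion, so we drop the index $i$ and denote its nonempty solution set by $S$.

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}
{\bf Procedure S.} The input is $z\in U$ and $\beta>0$.

\smallskip
{\bf Step 1 (First call):} Compute
\[
p:=J_{\beta B}\big(z-\beta A(z)\big),\qquad d:=z-p,\qquad\rho:=\|d\|,\qquad v:=d/\beta-A(z).
\]
If $\rho=0$, report that $z\in S$ and stop.

\smallskip
{\bf Step 2 (Linesearch):} Let $\alpha$ be the first of $1,\theta,\theta^2,\dots$ such that
\begin{equation}\label{armijo}
\la A(z-\alpha d)+v,d\ra\ge\delta\rho^2/\beta.
\end{equation}
Set $\bar x:=z-\alpha d/2$ and $\gamma:=\alpha\delta\rho^2/(2\beta)$.

\smallskip
{\bf Step 3 (Local bound):} Find $r\in(0,\rho]$ and $M$ such that
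\begin{equation}\label{bound}
K:=[p,z]+\mathbb{B}[0,r]\subseteq U\qquad\text{and}\qquad\|A(x)+v\|\le M\ \text{ for all }x\in K.
\end{equation}

{\bf Step 4 (Second call):} Compute
\[
\lambda:=\min\Big\{\frac{\gamma}{9M^2},\frac{r^2}{4M\rho}\Big\},\qquad y:=J_{\lambda B}(\bar x+\lambda v),\qquad h:=\bar x-y.
\]
Set $\eta:=r/\max\{r,\|h\|\}$ and $\hat y:=p+\eta(y-p)$. Return $H:=\{x:\ell(x)\le0\}$, where
\[
\ell(x):=\la A(\hat y)+v,x-\hat y\ra+\frac{\eta}{\lambda}\la h,x-y\ra .
\]
\end{minipage}}
\end{center}

In $\RR^n$ we carry out Step 3 by forward evaluations, as follows. Let $c_0,\dots,c_n$ be the vertices of a regular simplex $\Delta$ with $\mathbb{B}[0,2]\subseteq\Delta\subseteq\mathbb{B}[0,2n]$. Let $r$ be the first of $\rho,\rho/2,\rho/4,\dots$ for which all the points $z+2rc_j$ and $p+2rc_j$ belong to $U$. Put
\begin{equation}\label{M}
C:=\{z+rc_j,\ p+rc_j:0\le j\le n\},\qquad M:=\Big(\frac\rho r+2n+1\Big)\max_{c\in C}\|A(c)+v\|.
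\end{equation}

Condition \eqref{armijo} is the test of \cite{BCDM,DM} with the selection of $B$ replaced by the fixed vector $v\in B(p)$. A similar search with a fixed dual vector appears in \cite{JE}. Step 4 combines two points of the graph of $B$ as in the transportation formula of \cite{BSS}. The new point is that $\lambda$ can be chosen before the second call, so that this call never has to be repeated.

For the system in $\RR^n$, choose a closed convex set $X\subseteq\bigcap_iU_i$ with $X\cap S_*\ne\emptyset$, and a sequence $(\beta_k)_{k\in\NN}$ in $[\check\beta,\hat\beta]\subset(0,\infty)$. Every set $X$ allowed in \cite{DM} is allowed here. If the $A_i$ are defined everywhere, one may take $X=\RR^n$, whatever the domains of the $B_i$.

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm C.} Start from $x^0\in X$. Given $x^k$, put $z_1^k:=x^k$.

\smallskip
For $i=1,\dots,m$, apply Procedure S to $(A_i,B_i)$ with input $(z_i^k,\beta_k)$, using \eqref{M} in Step 3. Let $H_i^k$ be the returned halfspace, or $\RR^n$ if the procedure stops in Step 1, and set
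\[
z_{i+1}^k:=P_X\big(P_{H_i^k}(z_i^k)\big).
\]
At the end of the cycle put $x^{k+1}:=z_{m+1}^k$.
\end{minipage}}
\end{center}

\section{Convergence Analysis}
We begin by checking that each step can be executed.

\begin{proposition}\label{welldef}
In Procedure S, $v\in B(p)$, and $\rho=0$ if and only if $z\in S$. If $\rho>0$, Step 2 terminates. In $\RR^n$ the search for $r$ also terminates, and \eqref{M} gives \eqref{bound}.
\end{proposition}
\begin{proof}
The first two claims follow from the definition of the resolvent. We have $[p,z]\subseteq U$ and $A(z)+v=d/\beta$. Hence the left side of \eqref{armijo} tends to $\rho^2/\beta$ as $\alpha\to0$, and Step 2 terminates.

The search for $r$ terminates because $U$ is open. By convexity, $\operatorname{conv}C=[p,z]+r\Delta$ is contained in $U$. Let $x\in K$. Then $\mathbb{B}[x,r]\subseteq\operatorname{conv}C$, and $\|c-x\|\le\rho+(2n+1)r$ for $c\in C$. Since $A$ is monotone,
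\[
r\|A(x)+v\|\le\max_{c\in C}\la A(x)+v,c-x\ra\le\max_{c\in C}\la A(c)+v,c-x\ra\le rM.\qedhere
\]
\end{proof}

Note that \eqref{bound} forces $M\ge\rho/\beta>0$. The next estimate holds in any Hilbert space, and it involves no bound on $B$.

\begin{proposition}\label{cut}
If $\rho>0$ and \eqref{bound} holds, then $H$ is a closed halfspace containing $S$, and
\[
\dist(z,H)\ge\tfrac14\min\big\{\sqrt{\gamma\lambda},\,r\big\}>0.
\]
\end{proposition}
\begin{proof}
Since $\hat y=p+\eta(\bar x-p)-\eta h$ with $0<\eta\le1$ and $\eta\|h\|\le r$, we have $\hat y\in K$. By the definition of $y$, we also have $v+h/\lambda\in B(y)$.

Let $x\in S$, so that $-A(x)\in B(x)$. The monotonicity of $B$ and $A$ gives
\[
\la A(x)+v+h/\lambda,x-y\ra\le0,\qquad\la A(x)+v,x-p\ra\le0,\qquad\la A(\hat y)-A(x),x-\hat y\ra\le0.
\]
Adding these inequalities with weights $\eta$, $1-\eta$ and $1$ cancels $A(x)$ and yields $\ell(x)\le0$.

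The monotonicity of $B$ at $y$ and $p$ gives $\la h,y-p\ra\ge0$, that is, $(1-\alpha/2)\la h,d\ra\ge\|h\|^2$. In particular $\la h,d\ra\ge0$. As $z-y=\alpha d/2+h$, it follows that
\begin{equation}\label{gain}
\la h,z-y\ra\ge\|h\|^2.
\end{equation}
We distinguish two cases.

(a) Suppose that $\|h\|>r$, so that $\eta\|h\|=r$. Using $\|z-\hat y\|\le\rho+r\le2\rho$, \eqref{gain} and the choice of $\lambda$,
\[
\ell(z)\ge-2M\rho+\frac{r^2}{\lambda}\ge\frac{r^2}{2\lambda},\qquad\|\nabla\ell\|\le M+\frac r\lambda\le\frac{2r}{\lambda}.
\]

(b) Suppose that $\|h\|\le r$, so that $\eta=1$ and $\hat y=y$. Put $b:=A(y)+v$ and $b':=A(z-\alpha d)+v$. Both vectors have norm at most $M$. Since $y-(z-\alpha d)=\alpha d/2-h$, the monotonicity of $A$ and \eqref{armijo} give
\[
\la b,\alpha d/2\ra\ge\la b',\alpha d/2\ra+\la b-b',h\ra\ge\gamma-2M\|h\|.
\]
Together with \eqref{gain}, this shows that $\ell(z)\ge\gamma-3M\|h\|+\|h\|^2/\lambda$. Let $\sigma:=\sqrt{\gamma\lambda}$ and $t:=\|h\|/\sigma$. The choice of $\lambda$ gives $3M\le\gamma/\sigma$, and therefore
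\[
\ell(z)\ge\gamma(1-t+t^2)\ge\frac\gamma2\Big(\frac13+t\Big),\qquad\|\nabla\ell\|\le M+\frac{\|h\|}{\lambda}\le\frac\gamma\sigma\Big(\frac13+t\Big).
\]

In both cases $\ell(z)>0$. Since $\ell\le0$ on $S\neq\emptyset$, the affine function $\ell$ is not constant. Finally, $\dist(z,H)=\ell(z)/\|\nabla\ell\|$ is at least $r/4$ in case (a) and at least $\sigma/2$ in case (b).
\end{proof}

\begin{corollary}\label{upper}
Under \ref{a1} and \ref{a2} there is a correct procedure with at most $m+1$ calls in $\RR^n$, and one with at most $m$ calls in $\RR$.
\end{corollary}
\begin{proof}
Apply Step 1 to the components in turn. If $\rho=0$ for all of them, then $z\in S_*$. Otherwise complete Procedure S for the first component with $\rho>0$.

In $\RR$, Steps 3 and 4 can be omitted. By symmetry assume that $d>0$, and let $x':=z-\alpha d\in[p,z)$. A solution $x>x'$ would satisfy $-A(x)\ge v$, whereas $A(x)+v\ge A(x')+v>0$. Hence we may return $(-\infty,x']$.
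\end{proof}

For convergence we need the cuts to stay deep near a point that is not a solution.

\begin{lemma}\label{deep}
In $\RR^n$, let $z_k\to\tilde z\in U\setminus S$ and $\beta_k\to\tilde\beta>0$. Then, for large $k$, Procedure S with \eqref{M} and input $(z_k,\beta_k)$ returns a halfspace $H_k$, and $\liminf_k\dist(z_k,H_k)>0$.
\end{lemma}
\begin{proof}
We attach the index $k$ to the quantities of the procedure. By Proposition \ref{basic}(ii), $p_k$ converges to $\tilde p:=J_{\tilde\beta B}(\tilde z-\tilde\beta A(\tilde z))\in U$. Hence $v_k$ converges and $\rho_k\to\tilde\rho:=\|\tilde z-\tilde p\|>0$.

Suppose that $\alpha_k\to0$ along a subsequence. Then $\alpha_k/\theta$ eventually violates \eqref{armijo}, and in the limit $\tilde\rho^2/\tilde\beta\le\delta\tilde\rho^2/\tilde\beta$, which is false. Thus $\liminf_k\gamma_k>0$.

For some $\varepsilon>0$ and all large $k$, the balls $\mathbb{B}[z_k,\varepsilon]$ and $\mathbb{B}[p_k,\varepsilon]$ lie in $U$. Hence $r_k\ge\min\{\rho_k,\varepsilon/(8n)\}$. The sets $C_k$ are uniformly bounded, and each point of $C_k$ is the midpoint of $z_k$ or $p_k$ and a point of $U$. So any cluster point of a sequence of points of the $C_k$ is the midpoint of a point of $U$ and a point of $\overline U$, and it belongs to $U$. By the continuity of $A$, the numbers $M_k$ are bounded. Therefore $\liminf_k\lambda_k>0$, and Proposition \ref{cut} applies.
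\end{proof}

\begin{theorem}\label{convergence}
Let $\HH=\RR^n$, assume \ref{a1} and \ref{a2}, and choose $X$ and $(\beta_k)_{k\in\NN}$ as in Section~\ref{sec:alg}. Then Algorithm C makes at most two calls per inclusion in each cycle, and $(x^k)_{k\in\NN}$ converges to a point of $S_*\cap X$.
\end{theorem}
\begin{proof}
The count is clear. Write $D_i^k:=\dist(z_i^k,H_i^k)$. For $x^*\in S_*\cap X$, Propositions \ref{basic}(i) and \ref{cut} give
\[
\|z_{i+1}^k-x^*\|^2\le\|z_i^k-x^*\|^2-(D_i^k)^2,\qquad\|z_{i+1}^k-z_i^k\|\le D_i^k.
\]
Hence $\|x^k-x^*\|$ is nonincreasing and $D_i^k\to0$ for every $i$. Take a subsequence along which $x^k\to\tilde x\in X$ and $\beta_k$ converges. Along it, $z_i^k\to\tilde x$ for every $i$, so Lemma \ref{deep} shows that $\tilde x\in S_*^i$. We may now take $x^*=\tilde x$, and the whole sequence converges to $\tilde x$.
\end{proof}

\section{Lower Bounds}
We use resisting oracles, in the manner of Nemirovsky and Yudin \cite{NY}. The procedure is always run at $z=0$, and the answers are kept consistent with two instances as in Lemma \ref{twins}. All operators below are continuous and defined on the whole space. In $\RR^n$ the instances therefore satisfy every hypothesis of \cite{DM}, including (A3).

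\subsection{A planar example}
Let $\dim\HH\ge2$ and fix orthonormal vectors $e_1,e_2$. Let $\omega:\RR\to\RR$ be continuous and nondecreasing, with $\omega=0$ on $(-\infty,0]$. Define
\[
A_\omega(x):=x+\omega(\la x,e_1+e_2\ra)(e_1+e_2)+\omega(\la x,e_1-e_2\ra)(e_1-e_2).
\]
This is the gradient of a strongly convex function $f_\omega$ whose triple at the origin is $(0,0,0)$. For $t>0$,
\[
A_\omega(\pm te_2)=\omega(t)e_1\pm\big(t+\omega(t)\big)e_2 .
\]
The two candidate solutions $\pm te_2$ share the first component $\omega(t)$, which can be much larger than $t$. We arrange that each call locates this number only within an interval five times shorter than before.

\begin{lemma}\label{resist}
Let $q\ge0$ be an integer and $\check\beta,s>0$. Suppose that $W:=\omega(s)$ satisfies
\begin{equation}\label{steep}
W\ge s\qquad\text{and}\qquad\check\beta W>32\cdot25^q s.
\end{equation}
There is a rule for answering up to $q$ adaptively chosen calls with step sizes at least $\check\beta$ that has the following property. After any number $k\in\{0,\dots,q\}$ of answers, there exist $t\in(0,s]$ and $g_+,g_-\in\FF$ such that the resolvents of both $\nabla g_+$ and $\nabla g_-$ reproduce all these answers, and
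\[
A_\omega(\pm te_2)+\nabla g_\pm(\pm te_2)=0.
\]
\end{lemma}
\begin{proof}
Put $W_j:=5^{-j}W$ and $\tau_j:=\check\beta W_j/2$. We construct intervals $I_j=[a_j^-,a_j^+]$ of length $W_j$, each in the interior of the previous one, starting from $I_0:=[0,W]$. Given $I_0,\dots,I_k$, let $b_k:\RR\to\RR$ be the continuous function with
\[
b_k(-\tau_j)=-a_j^+,\qquad b_k(\tau_j)=-a_j^-\qquad(0\le j\le k)
\]
that is affine between consecutive nodes and has slope one outside $[-\tau_0,\tau_0]$. All its slopes are positive, and $b_k(\xi)=b_j(\xi)$ whenever $j\le k$ and $|\xi|\ge\tau_j$. Writing $x=\xi e_1+\zeta e_2+x^\perp$ with $x^\perp\perp e_1,e_2$, define $G_k\in\FF$ by
\[
G_k(x):=\int_0^\xi b_k+\frac{W}{2s}\zeta^2+\frac12\|x^\perp\|^2 .
\]

\emph{The rule.} Let the $k$-th call be $(\beta,w)$, and put $c:=-\la w,e_1\ra/\beta$. Divide $I_{k-1}$ into five equal parts. The second and the fourth are at distance $W_k$ from each other, so one of them is at distance at least $W_k/2$ from $c$. Take it as $I_k$, and answer $J_{\beta\nabla G_k}(w)$.

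The first coordinate $\xi$ of this answer satisfies $c+b_k(\xi)=-\xi/\beta$. If $|\xi|<\tau_k$, then $-b_k(\xi)$ would be a point of $I_k$ at distance less than $W_k/2$ from $c$. Hence $|\xi|\ge\tau_k$. Consequently, after $k$ calls, the resolvents of $\nabla G_k$ reproduce all the answers, and every answer has $|\xi|\ge\tau_k$.

\emph{The two functions.} Let $a\in(0,W)$ be the midpoint of $I_k$, and choose $t\in(0,s]$ with $\omega(t)=a$. Put $x_\pm:=\pm te_2$ and $\Gamma(\xi):=\int_0^\xi(b_k+a)$. The function $\Gamma$ is convex and equals $\xi^2/(2\check\beta)$ on $[-\tau_k,\tau_k]$. On each half-line, $\Gamma(\xi)$ and $\xi\Gamma'(\xi)-\Gamma(\xi)$ are nondecreasing in $|\xi|$. For $|\xi|\ge\tau_k$ both are therefore at least
\[
\mu:=\frac{\tau_k^2}{2\check\beta}=\frac{\check\beta W^2}{8\cdot25^k}>4Ws .
\]
Let $y=\xi e_1+\zeta e_2+y^\perp$ be one of the answers. Using $t\le s$ and $t+a\le2W$, we obtain
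\begin{align*}
G_k(y)+\la\nabla G_k(y),x_\pm-y\ra&\le\Gamma(\xi)-\xi\Gamma'(\xi)+\frac{W}{2s}t^2\le-\mu+\frac{Ws}2<0,\\
G_k(y)+\la A_\omega(x_\pm),y-x_\pm\ra&\ge\Gamma(\xi)+\frac{W}{2s}\zeta^2-2W|\zeta|-2Ws\ge\mu-4Ws>0.
\end{align*}
Thus, for either sign, the triples of $G_k$ at the answers form a strict set together with $(x_\pm,-A_\omega(x_\pm),0)$. Lemma \ref{interp} provides $g_\pm$.
\end{proof}

In the next result the forward operator is fixed, so the procedure may know it completely.

\begin{theorem}\label{steps}
Let $m=1$ and $\dim\HH\ge2$. Consider a procedure that is correct on all pairs $(A_\omega,\nabla g)$, $g\in\FF$, and makes at most $q$ calls on them.
\begin{enumerate}
\item If $\omega(t)=Lt$ for $t\ge0$, where $L\ge1$, and all step sizes are at least $\check\beta>0$, then $q\ge\log_{25}(\check\beta L/32)$. In this case $A_\omega$ is $(1+2L)$-Lipschitz.
\item If $\limsup_{t\downarrow0}\omega(t)/t=\infty$, then $q\ge2$, whatever step sizes are used.
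\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that all step sizes used at $z=0$ are at least $\check\beta$ and that \eqref{steep} holds for some $s$. Answer the calls as in Lemma \ref{resist}. After each answer the history is that of an instance in the class. So the procedure stops or calls again after finitely many forward evaluations, and it makes at most $q$ calls. It therefore stops with a history common to $(A_\omega,\nabla g_+)$ and $(A_\omega,\nabla g_-)$. By strong convexity, the solution sets are $\{te_2\}$ and $\{-te_2\}$. This contradicts Lemma \ref{twins}.

(i) Taking $s=1$, we conclude that $\check\beta L\le32\cdot25^q$. The Lipschitz constant follows because $e_1+e_2$ and $e_1-e_2$ are orthogonal and have squared norm $2$.

(ii) Suppose that $q\le1$. The step size of the only call at $z=0$ does not depend on $g$. Take it as $\check\beta$, or take $\check\beta=1$ if there is no call. Then \eqref{steep} holds for some $s$, a contradiction.
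\end{proof}

If a Lipschitz constant $L$ of $A$ is known, one call with $\beta<1/L$ is enough, as in \cite{Tseng}. Indeed, the halfspace $\{x:\la A(p)+v,x-p\ra\le0\}$ contains $S$, and $\la A(p)+v,z-p\ra\ge(1/\beta-L)\rho^2$. Part (ii) shows that an arbitrarily slight loss of Lipschitz continuity can force a second call. We now show that not knowing the constant has the same effect, and we treat systems at the same time.

\begin{theorem}\label{mcalls}
Let $\dim\HH\ge2$. No procedure with at most $m$ calls is correct on all solvable systems \eqref{problem} whose operators are Lipschitz continuous gradients of convex functions on $\HH$. For $m=1$ this already holds for the pairs $(\nabla f,\nabla g)$ with $f,g\in\FF$.
\end{theorem}
\begin{proof}
Suppose that such a procedure exists. We say that a component is \emph{untouched} until its resolvent is first called. We answer forward evaluations of untouched components with the identity. Let $E_i$ consist of $0$ and the points at which $A_i$ is evaluated while untouched.

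Suppose that component $i$ is first called while some other component is untouched. Choose $s_i>0$ such that $2s_i\le\|x\|$ for all $x\in E_i\setminus\{0\}$, and fix
\[
B_i:=0,\qquad A_i(x):=\chi(\|x\|/s_i)\,x,\qquad\text{where }\chi(\tau):=\min\{1,\max\{0,\tau-1\}\}.
\]
This $A_i$ is the Lipschitz continuous gradient of a convex radial function. It agrees with the earlier answers, and $S_*^i=\mathbb{B}[0,s_i]$.

As long as untouched components remain, we can complete them by $A_i:=I$ and $B_i(x):=x\mp2te_2$, where $t>0$ is smaller than every $s_j$ chosen so far. This gives two systems that agree with the history and have solution sets $\{\pm te_2\}$. The procedure can thus neither stop, by Lemma \ref{twins}, nor go on forever. So it eventually calls the last untouched component $i$, with some step size $\beta$. This is at least its $m$-th call, and hence its final one.

Let $\omega(t):=\sqrt t$ for $t\ge0$. Choose $s>0$ so small that \eqref{steep} holds with $q=1$ and $\check\beta=\beta$, that $s\le s_j$ for $j\ne i$, and that for every $t\in(0,s]$ the set
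\[
T_t:=\big\{(x,x,\tfrac12\|x\|^2):x\in E_i\big\}\cup\big\{\text{the triples of }f_\omega\text{ at }\pm te_2\big\}
\]
is strict. To see that the last requirement can be met, note that the three triples at $0$ and $\pm te_2$ all belong to $f_\omega$. Moreover, as $t\to0$, the inequalities between $\pm te_2$ and a point $x\in E_i\setminus\{0\}$ tend to the strict inequalities between $0$ and $x$.

Answer the call by Lemma \ref{resist}, which provides $t$ and $g_\pm$. Fix $A_i:=\nabla f$, where $f\in\FF$ interpolates $T_t$. The two systems with $B_i=\nabla g_\pm$ produce the same complete run, and their solution sets are $\{\pm te_2\}$. This contradicts Lemma \ref{twins}.
\end{proof}

\subsection{The role of the dimension}
The linesearch of \cite{DM} stays on one segment, whereas \eqref{M} explores all directions. The following theorem shows that such an exploration is necessary.

\begin{theorem}\label{dimension}
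Let $m=1$. Suppose that a procedure is correct on all pairs $(\nabla f,\nabla g)$ with $f,g\in\FF$ and makes at most $q$ calls on them. Then $n:=\dim\HH$ is finite. Moreover, if $n>q$, then for one of these pairs the run at $z=0$ contains a call that is preceded by forward evaluations at $n-q$ linearly independent points.
\end{theorem}
\begin{proof}
We record the history in two strict sets $T_f$ and $T_g$. A forward evaluation at $x$ with answer $b$ corresponds to a triple $(x,b,\varphi)\in T_f$. A call $(\beta,w)$ with answer $y$ corresponds to a triple $(y,(w-y)/\beta,\psi)\in T_g$. Let $V$ be the span of the first entries of all these triples. We also maintain a vector $a\in V$ such that
\begin{align}
\varphi-\la b,x\ra&<1, & \varphi-\la a,x\ra&>-1 &&\text{for all }(x,b,\varphi)\in T_f,\label{invf}\\
\psi-\la v,y\ra&<0, & \psi+\la a,y\ra&>2 &&\text{for all }(y,v,\psi)\in T_g.\label{invg}
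\end{align}
Initially both sets are empty, $V=\{0\}$ and $a=0$. We repeat the following three stages.

\smallskip
(a) \emph{Two consistent instances.} Suppose that $V\ne\HH$. Choose a unit vector $e\perp V$, and for $t>0$ put $x_\pm:=\pm te$ and $a_\pm:=a\pm(2/t)e$. Then
\[
\la a_\pm,x-x_\pm\ra=\la a,x\ra-2\quad\text{for }x\in V,\qquad\la a_\pm,x_\mp-x_\pm\ra=-4 .
\]
We claim that, for small $t$, the three sets
\[
T_f\cup\{(x_+,a_+,1),(x_-,a_-,1)\},\qquad T_g\cup\{(x_+,-a_+,0)\},\qquad T_g\cup\{(x_-,-a_-,0)\}
\]
are strict. The inequalities that use the gradient of a new triple follow from the identities above and the second inequalities in \eqref{invf} and \eqref{invg}. Those that use an old gradient and the value at $x_\pm$ tend, as $t\to0$, to the first inequalities in \eqref{invf} and \eqref{invg}. This proves the claim.

Let $f,g_+,g_-\in\FF$ interpolate the three sets. The instances $(\nabla f,\nabla g_\pm)$ agree with the history and have solution sets $\{x_\pm\}$.

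\smallskip
(b) \emph{Forward evaluations.} Until the next call, answer with $\nabla f$ and add the corresponding triples of $f$ to $T_f$. This set remains strict. For any $x\in\HH$, strict convexity gives
\[
f(x)-\la\nabla f(x),x\ra\le f(0)<\tfrac12\big(f(x_+)+f(x_-)\big)=1 .
\]
At least one of the two inequalities $f(x)\ge1+\la a_\pm,x-x_\pm\ra$ is strict, and their average gives $f(x)>\la a,x\ra-1$. So \eqref{invf} is preserved. The procedure must terminate on both instances, and by Lemma \ref{twins} it cannot stop during this stage. Hence it makes another call $(\beta,w)$.

\smallskip
(c) \emph{Answering the call.} Suppose that $V$ has codimension at least two at this moment. By \eqref{invg}, there is $c<0$ with $c>\psi-\la v,y\ra$ for all $(y,v,\psi)\in T_g$, and then $T_g\cup\{(0,-a,c)\}$ is strict. Let $g_0\in\FF$ interpolate this set, and put $y_0:=J_{\beta\nabla g_0}(w)$. If $y_0$ is the first entry of a triple of $T_g$, answer $y_0$ and change nothing.

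Otherwise consider the triple
\[
\big(y,\ (w-y)/\beta,\ g_0(y_0)\big).
\]
For $y=y_0$ it is a triple of $g_0$, so it forms a strict set with $T_g$. It also satisfies the first inequality in \eqref{invg}, because $g_0(y_0)-\la\nabla g_0(y_0),y_0\ra\le g_0(0)=c<0$. Both properties persist for $y$ near $y_0$. Choose such a $y$ outside $V$, give it as the answer, and add the triple to $T_g$.

Let $y'\neq0$ be the component of $y$ orthogonal to the old space $V$, and replace $a$ by $a+Ny'$. This does not affect \eqref{invf} and \eqref{invg} for the old triples. Since $\la y',y\ra>0$, the new triple satisfies the second inequality in \eqref{invg} once $N$ is large. In either case the updated space $V$ contains $a$ and is still a proper subspace, so we can return to (a).

\smallskip
If $V$ had codimension at least two at each of the first $q$ calls, stage (b) would produce a $(q+1)$-th call on an instance of the class. Hence $V$ has codimension at most one at one of the first $q$ calls. At that moment $V$ is spanned by the finitely many points of forward evaluation and at most $q-1$ answers. So $n$ is finite, and these points span a space of dimension at least $(n-1)-(q-1)=n-q$. The history up to that call is the run on the current pair $(\nabla f,\nabla g_+)$.
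\end{proof}

\begin{remark}
The obstacle in infinite dimension is that a bound on $A$ cannot be certified. If $U=\HH$ and bounds for $\|A\|$ on balls are given, Step 3 needs no queries, and two calls suffice in every Hilbert space by Proposition \ref{cut}.

Also, the unbounded number of calls in Theorem \ref{dimension} has no prescribed rate of growth in terms of the unknown Lipschitz constant $L$ of $A$. Fix any positive sequence $L_j\uparrow\infty$, and repeat Step 4 with $r=\rho$ and $M=(1/\beta+2L_j)\rho$, for $j=1,2,\dots$, until $\ell(z)>0$. The inclusion $S\subseteq H$ holds for every $\lambda>0$, and \eqref{bound} holds as soon as $L_j\ge L$. This takes at most $1+\min\{j:L_j\ge L\}$ calls, which can grow as slowly as we wish.
\end{remark}

We can now state the complete answer.

\begin{theorem}\label{main}
Let $q_m(\HH)$ be the least $q$ such that some procedure in the sense of Definition \ref{model}, with at most $q$ calls, is correct on all systems satisfying \ref{a1} and \ref{a2}. Put $q_m(\HH):=\infty$ if there is no such $q$. Then
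\[
q_1(\HH)=\begin{cases}1&\text{if }\dim\HH=1,\\ 2&\text{if }2\le\dim\HH<\infty,\\ \infty&\text{if }\dim\HH=\infty,\end{cases}
\qquad\text{and}\qquad q_m(\RR^n)=m+1\quad\text{for } n\ge2 .
\]
\end{theorem}
\begin{proof}
The upper bounds are Corollary \ref{upper}. At least one call is needed in $\RR$, by Lemma \ref{twins} applied to $A=I$ and $B(x)=x\mp2$. The other lower bounds are Theorems \ref{mcalls} and \ref{dimension}.
\end{proof}

\section{Conclusions}
The method of \cite{DM} obtains a separating halfspace from one resolvent, with the help of bounded selections of the set-valued operator. In $\RR^n$, $n\ge2$, the selections and the hypothesis that guarantees them can be removed, and for deterministic procedures the worst-case price is exactly one more resolvent. Any such procedure with a fixed number of resolvents must allow arbitrarily small step sizes, and it must explore the forward operator in all but a fixed number of dimensions. In an infinite-dimensional Hilbert space, with no bound on the forward operator given, no such procedure exists.

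\end{document}
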